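# The one-pass memory of adaptive sampling for $\ell_p$ subspace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling selects $k=tl$ points in $l$ rounds of $t$ draws, weighting each point by the $p$-th power of its distance from the span of the earlier rounds. Deshpande and Pratap simulate it in one pass with $\tilde O(k/\epsilon)$ stored points, but only until the residual error falls to an $\epsilon$ fraction of its initial value. We determine the cost of removing this cutoff. For every fixed $p\ge1$, a full simulation must store $k^{1+p/2-o(1)}$ points, even at total variation distance $1/2$. This is polynomially more than a strong coreset for all $k$-dimensional subspaces. We give a matching algorithm when $p\ge2$ or $t=k^{o(1)}$. For $p\ge 2$ and small $\epsilon$, we also find the whole trade-off: the memory is $t\,k^{p/2\pm o(1)}\min\{l,\log(1/\epsilon)\}$ points.

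## 1 Introduction

Subset selection for $\ell_p$ subspace approximation asks for a few input points whose span fits all the data well. Adaptive sampling is the classical way to find them [7, 8]. Its direct implementation reads the data once per round, which raises the question of whether one pass can produce the same sample.

**Adaptive sampling:** Let $\mathcal X$ consist of $n$ points in $\mathbb R^d$, and fix $p\in[1,\infty)$. Write $d(x,S)$ for the Euclidean distance from $x$ to $\operatorname{span}(S)$, and put
$$\mathrm{err}_p(\mathcal X,S)=\sum_{x\in\mathcal X}d(x,S)^p,\qquad p_S(x)=\frac{d(x,S)^p}{\mathrm{err}_p(\mathcal X,S)}.$$
Start with $S=\emptyset$. Each of $l$ rounds draws $t$ independent points from $p_S$ and then adds them to $S$. The process stops if the error vanishes. Throughout, $k=tl$ is the sample size. The case $p=2$, $t=1$ is randomly pivoted Cholesky [4].

**One-pass simulation:** Let $0\le\epsilon\le1/2$. A round is *active* if it begins with $\mathrm{err}_p(\mathcal X,S)>\epsilon\,\mathrm{err}_p(\mathcal X,\emptyset)$. An *$(\epsilon,\rho)$-simulator* reads the points once and outputs a sequence of points. This sequence must admit a coupling with adaptive sampling under which, with probability at least $1-\rho$, the two agree in all active rounds. The case $\epsilon=0$ is full simulation.

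Lemma 1 of Deshpande and Pratap [6], the basis of their subset selection algorithm, gives a simulator that stores $O((k/\epsilon)\log(k/\rho))$ points. We ask how far this can be improved.

### 1.1 Our results

Let $l_\epsilon=\min\{l,\log(1/\epsilon)\}$, with $l_0=l$. Here $\log$ has base 2, and $\tilde O$ hides powers of $\log(nk/\rho)$.

Our main result (Theorem 8) holds for all $p\ge1$, $t\ge1$, $l\ge2$ and $\epsilon\le2^{-\log^3k}$. It says that every $(\epsilon,1/2)$-simulator stores
$$t\,l_\epsilon\,k^{p/2-o(1)}$$
points. An algorithm that keeps an arbitrary sketch needs $d$ times as many bits.

Conversely (Theorem 3), $\tilde O(t\,l_\epsilon k^{p/2})$ points suffice for $p\ge2$, and $\tilde O(t^2l^{1+p/2})$ suffice for $p<2$. The algorithm also keeps a summary whose size is independent of $d$. In particular, with one draw per round, the memory exponent of full simulation is exactly $1+p/2$ for every $p\ge1$.

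The construction also shows that randomly pivoted Cholesky can select, with probability $1-o(1)$, a point of leverage score $k^{-1+o(1)}$ (Corollary 9).

The idea of the lower bound is as follows. The end of the stream can make any chosen earlier point about $k^{p/2}$ times as likely as its neighbours in one draw. This advantage normally fades as the neighbours are drawn. We add points that make the sampler execute a data structure which absorbs the unwanted draws and renews the advantage.

**Organization of the paper:** Section 2 discusses earlier work. Section 3 gives the algorithm. Section 4, which can be read independently, proves the lower bound. Section 5 lists open questions.

## 2 Related work

### 2.1 Sampling-based $\ell_p$ subspace approximation

Deshpande and Varadarajan [8] used adaptive sampling to obtain multiplicative guarantees for all $p$. Such guarantees are now available in one pass through coresets [13, 14]. At constant accuracy, $\tilde O(k^{\max\{1,p/2\}})$ weighted points preserve the cost of every $k$-dimensional subspace [14, 10]. Our bound shows that reproducing the adaptive sample costs a further factor of at least $k^{\min\{1,p/2\}-o(1)}$.

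### 2.2 Sketching-based adaptive sampling

Mahabadi et al. [11] simulate adaptive sampling in turnstile streams for $p\in\{1,2\}$ and polynomially bounded integer entries. They return indices together with noisy points. Their lower bounds concern volume maximization and exact recovery after entrywise updates. We know of no published lower bound for simulation when whole points arrive. Our single-draw advantage comes from the nearly orthogonal sign vectors used for subspace sketch lower bounds by Li, Wang and Woodruff [9].

### 2.3 Comparison with results on pivoting

Vavasis [15] showed that deterministic partial pivoting can evaluate circuits. Shah and Urschel [12] showed that randomized partial pivoting can have large growth, and our switch for $t=1$ is an instance of that phenomenon. Our rebuilding schedule follows Bentley and Saxe [1]. Lemma 4 is a variant of the fractionality bounds for matrices of small treedepth [3]. We prove the versions we need.

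## 3 One-pass sampling algorithm

In this section $c,C>0$ depend only on $p$, and a real number occupies one word. We bound space only.

Put $\Lambda=\log(2nk/\rho)$ and $D=2k+\lceil C\Lambda\rceil$. Let $\Pi$ be a standard Gaussian $D\times d$ matrix. Define
$$\Gamma_0=\begin{cases}l_\epsilon D^{p/2-1}&p\ge2,\\ l^{p/2}&p<2,\end{cases}\qquad \Gamma=Ct\Lambda^2\Gamma_0 .$$

Every finite subset of $\mathbb R^D$ has a rescaled subset of size $\mathrm{poly}(D/\delta)$ that preserves $\sum_y|\langle y,u\rangle|^p$ within a factor $1\pm\delta$ for all $u$ [2, 5]. By merge-and-reduce [1], we maintain such a summary $Y$ of the projected stream, with $\delta=1/(100D)$, in $\mathrm{poly}(D,\log n)$ words.

> **One-pass adaptive sampling algorithm**
>
> 1. When $x$ arrives, put it in a buffer with an independent $\tau_x\sim\mathrm{Exp}(1)$, and update $Y$.
> 2. Identify $\operatorname{span}(Y)$ with $\mathbb R^{D'}$. Choose $A$ maximizing $|\det A|$ subject to $\sum_{y\in Y}\|Ay\|^p\le D'$. Discard every buffered $z$ with $\tau_z>\Gamma\|A\Pi z\|^p$.
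> 3. After the pass, give each buffered $x$ a unit-rate Poisson process with first arrival $\tau_x$, and a clock starting at zero. Perform $l$ rounds of $t$ draws. For each draw, run the clocks at speeds $d(x,S)^p$ until one reaches a new arrival, and output its point.

Step 2 computes an approximate Lewis position. Fix a prefix $\mathcal X'$ of the stream and its matrix $A$, and write $y_z=A\Pi z$. Sums over $y$ below range over the nonzero $y_z$ with $z\in\mathcal X'$.

**Lemma 1.** *We have $\sum\|y\|^p\le2D$ and $M:=\sum\|y\|^{p-2}yy^\top\succeq cI$.*

*Proof.* Averaging over Gaussian directions shows that $Y$ preserves $\Psi(A')=\sum_{z\in\mathcal X'}\|A'\Pi z\|^p$ within $1\pm\delta$ for every matrix $A'$. Hence $\Psi(A)\le D'+0.02$.

For a unit vector $u$, the matrix $A'=(I+uu^\top)A$ has twice the determinant of $A$. By maximality, its cost on $Y$ is at least $2^{p/D'}D'\ge D'+\ln2$. Therefore
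$$\tfrac12\le\Psi(A')-\Psi(A)=\sum\Big[(\|y\|^2+3\langle y,u\rangle^2)^{p/2}-\|y\|^p\Big]\le Cu^\top Mu.\qquad\square$$

Run true adaptive sampling independently of $\Pi$. For fixed $S$, the quantity $d(\Pi x,\Pi S)^2$ is $d(x,S)^2$ times a chi-squared variable with between $D/2$ and $D$ degrees of freedom. So, with probability $1-\rho/10$, every point in every round satisfies
$$\tfrac D4\,d(x,S)^2\le d(\Pi x,\Pi S)^2\le2D\,d(x,S)^2.\tag{1}$$

**Lemma 2.** *Fix $x\in\mathcal X'$. The probability that (1) holds and*
$$\sum_{\text{active rounds}}p_S(x)>C\Lambda\Gamma_0\|y_x\|^p$$
*is at most $\rho/(10n^2)$.*

*Proof.* We may assume $x\ne0$. Condition on $\Pi$ and $A$. Suppose $\delta_1,\dots,\delta_l\in[0,1]$ are adapted to the rounds and have conditional means $\mu_a$. Then $\exp(\sum_a(\mu_a/2-\delta_a))$ has expectation at most 1. Thus, outside the allowed probability,
$$\sum\mu_a\le2\sum\delta_a+C\Lambda.\tag{2}$$

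Put $\langle y,y'\rangle_*=y^\top M^{-1}y'$, so that $\|y\|_*\le C\|y\|$. For a vector $\phi$, let $\alpha_y=|\langle y,\phi\rangle_*|/\|y\|$. The identity $\phi=\sum\|y\|^{p-2}\langle y,\phi\rangle_*\,y$ gives, for every seminorm $\nu'$,
$$\sum\|y\|^p\alpha_y^2=\|\phi\|_*^2,\qquad \nu'(\phi)\le\sum\|y\|^{p-1}\alpha_y\,\nu'(y).\tag{3}$$
In each round define the seminorm $\nu(y)=d(A^{-1}y,\Pi S)/(\sqrt D\,\mathrm{err}_p(\mathcal X,S)^{1/p})$. By (1), $\nu(y_z)^p$ and $p_S(z)$ agree up to constant factors.

*Case $p\ge2$.* Take $\phi=y_x$ in (3), and apply Hölder's inequality with reciprocal exponents $\frac1p,\frac12,\frac12-\frac1p$. This gives
$$\nu'(y_x)^p\le s\sum\nu'(y)^p,\qquad s=CD^{p/2-1}\|y_x\|^p.$$
With $\nu'=\nu$ we get $p_S(x)\le Cs$, which proves the claim when $l_\epsilon=l$.

Otherwise, let $\theta_y$ be the angle between the residuals of $A^{-1}y$ and $\Pi x$ modulo $\operatorname{span}(\Pi S)$. Taking the seminorm $\nu'(y)=\nu(y)|\cos\theta_y|$ gives
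$$p_S(x)\le Cs\sum_{z\in\mathcal X'}p_S(z)\cos^2\theta_{y_z}\le Cs\mu_a,$$
where $\delta_a$ is the relative decrease of $d(\Pi x,\Pi S)^2$ in round $a$.

Count only the rounds that begin with $d(x,S)^p\ge s\epsilon\,\mathrm{err}_p(\mathcal X,\emptyset)/l$. The other active rounds contribute at most $s$ in total. Since $\|x\|^p\le Cs\,\mathrm{err}_p(\mathcal X,\emptyset)$, the counted $\delta_a$ sum to $O(\log(l/\epsilon))$. Now apply (2).

*Case $p<2$.* Let $\phi$ be the component of $y_x$ that is $*$-orthogonal to $\{y_z:z\in S\cap\mathcal X'\}$. Then $\nu(\phi)=\nu(y_x)$. Let $\delta_a$ be the decrease of $\|\phi\|_*^2/\|y_x\|_*^2$ in round $a$, so $\sum\delta_a\le1$.

Drawing $z\in\mathcal X'$ decreases $\|\phi\|_*^2$ by at least $c\alpha_{y_z}^2$. Hence $\sum\nu(y)^p\alpha_y^2\le C\mu_a\|y_x\|^2$. By (3) and Hölder's inequality,
$$\nu(\phi)\le\Big(\sum\nu(y)^p\alpha_y^2\Big)^{\frac1p-\frac12}\Big(\sum\|y\|^p\alpha_y^2\Big)^{1-\frac1p}\Big(\sum\nu(y)^p\Big)^{\frac12}\le C\mu_a^{\frac1p-\frac12}\|y_x\|.$$
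Thus $\sum p_S(x)\le Cl^{p/2}(\sum\mu_a)^{1-p/2}\|y_x\|^p$, and (2) finishes the proof. $\square$

**Theorem 3.** *There is an $(\epsilon,\rho)$-simulator that stores $\tilde O(t\,l_\epsilon k^{p/2})$ vectors of $\mathbb R^d$ if $p\ge2$, and $\tilde O(t^2l^{1+p/2})$ if $1\le p<2$. It uses $\mathrm{poly}(k,\Lambda)$ further words.*

*Proof.* Imagine running Step 3 on all of $\mathcal X$. By memorylessness this is exact adaptive sampling, and each draw advances the clock of $x$ by $p_S(x)E$, where $E\sim\mathrm{Exp}(1)$. With probability $1-\rho/10$, all these $E$ are $O(\Lambda)$.

Apply Lemma 2 to every prefix and each of its points. With probability at least $1-\rho/2$, throughout the active rounds, every clock stays below all the thresholds that Step 2 applied to its point. A drawn point's clock has reached $\tau_x$, so that point was never discarded. By induction on the draws, the run on the buffer agrees with the run on $\mathcal X$ in the active rounds.

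The thresholds are independent of the $\tau_x$ and sum to at most $2D\Gamma$ at each time. By a Chernoff bound, the buffer always has $O(D\Gamma)$ points, except with probability $\rho/2$, in which case we abort. Storing $\Pi$ takes $D$ more vectors. $\square$

## 4 Lower bound for one-pass simulation

We first describe a program that finds a target index (Lemma 5). We then construct points on which adaptive sampling runs this program (Lemma 7).

Fix $\gamma\in(0,1]$, and assume $l\ge2$ and $\epsilon\le2^{-\log^3k}$. Constants now depend on $p$ and $\gamma$, and $k$ is sufficiently large. Set
$$g=\lceil\log^2k\rceil,\qquad r=\lceil k^{\gamma/7}\rceil,\qquad B=\lceil21/\gamma\rceil,\qquad m=\lfloor k/g\rfloor.$$
Let $L$ be the largest integer with $r^{L+3}\le l_\epsilon$, or $L=0$ if $l_\epsilon<r^4$. Put $R=r^L$ and $N=tRr\lfloor k^{p/2}/r^2\rfloor$. Then $L=O(1)$ and
$$\frac{t\,l_\epsilon k^{p/2}}{2r^5}\le N\le\frac{tRk^{p/2}}r.\tag{4}$$

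### 4.1 A program that finds the target

By Hoeffding's inequality, there are $\sigma_1,\dots,\sigma_N\in\{\pm1\}^m$ whose pairwise inner products have absolute value at most $\Delta=\lceil\sqrt{6m\ln N}\rceil$. For a *target* $i\in[N]$, define $v(j)=\langle\sigma_i,\sigma_j\rangle+2\Delta$. Then
$$v(i)\ge m,\qquad \Delta\le v(j)\le3\Delta\quad(j\ne i).$$

Split $[N]$ into $t$ equal intervals, called *groups*. For $b=1,\dots,L$, also split it into $tr^{b+1}$ equal intervals, the *cells of level $b$*. These partitions are nested.

Let $\mathcal H$ be a family of $O(\log N)$ functions $[N]\to\{0,1\}$ such that the vectors $(\phi(j))_{\phi\in\mathcal H}$ of any $M_0$ indices are linearly independent. The constant $M_0$ is fixed below. A random family of size $\lceil M_0\log N\rceil+2$ has this property modulo 2, and hence over $\mathbb R$, with positive probability.

The *columns of a cell* $Q$ are the functions $\mathbf 1_Q\phi$ for $\phi\in\mathcal H$. A list $W$ is *sparse* if it consists of at most $B$ columns of each cell, and possibly $v$. It is a *basis on* $T\subseteq[N]$ if the matrix $F=(f(j))_{j\in T,f\in W}$ is invertible. In that case, the combination of $W$ that agrees with a function $f$ on $T$ has the form
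$$If(j)=\sum_{j'\in T}\kappa_{jj'}f(j').$$
The *height* of a reduced fraction is the larger of the absolute values of its numerator and denominator.

**Lemma 4.** *Let $W$ be a sparse basis on $T$. There is a constant $C_0=C_0(B,L)$ such that:*

1. *If $F$ and $y$ have integer entries bounded by $K\ge 1$ in absolute value, the entries of $F^{-1}y$ have height at most $(2K)^{C_0}$.*
2. *If $v\notin W$, then for each $j$ we have $\sum_{j'}|\kappa_{jj'}|\le C_0$, and at most $C_0$ terms are nonzero.*

*Proof.* Apply Gaussian elimination, taking the finest cells first and $v$ last. Eliminating a column of $Q$ combines only rows in $Q$, so each remaining column stays supported in its cell. We can therefore eliminate one column from every cell of a level simultaneously, and $BL+1$ steps suffice. A step raises the largest height from $K'$ to at most $2K'^4$. Back substitution also takes $BL+1$ steps, and each row has at most $BL+1$ nonzero entries. This proves the first part.

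If $v\notin W$, apply this bound with $K=1$. Sign vectors $y$ show that $\sum_{j'}|\kappa_{jj'}|$ is bounded. Coordinate vectors show that each $\kappa_{jj'}$ has bounded height, so the nonzero ones are bounded away from zero. Enlarging $C_0$ gives the second part. $\square$

The constant $C_0$ does not depend on $\mathcal H$, and we set $M_0=B(C_0+1)$.

The program keeps a set $T$ and a list $W$ that is linearly independent on $T$. Both start empty. It has three instructions.

- **Offer$(f)$** adds $f$ to $W$ if $f|_T\notin\operatorname{span}(W|_T)$.
- **Delete**, applied to an earlier offer, removes the column that the offer added, if any.
- **Draw** requires $W$ to be a basis on $T$. It samples $t$ independent indices with probabilities proportional to $|v(j)-Iv(j)|^p$ and adds them to $T$.

To *sweep* a level is to offer every column of every cell of that level.

> **Search program.** For $s=1,\dots,R$:
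>
> 1. Draw. If $L\ge1$, sweep level 1.
> 2. For $b=1,\dots,L-1$ in order, if $r^b$ divides $s$, delete all level-$b$ offers not yet deleted and then sweep level $b+1$.

The sequence of instructions does not depend on the outcomes. Each group has $O(Rr^2\log k)$ offers and deletions, and different groups can execute theirs in lockstep.

**Lemma 5.** *With probability $1-o(1)$, the program draws $i$, and until then $W$ is always sparse and is a basis on $T$ after every sweep.*

*Proof.* Divide the iterations into consecutive *$b$-epochs* of length $r^b$. An *overflow* occurs when a level-$b$ cell receives more than $B$ non-target draws in one $b$-epoch. We first prove the assertions about $W$ by induction, up to the first overflow or draw of $i$.

Consider a sweep of level $b$, and let $(T_0,W_0)$ be the state at the start of the current $b$-epoch. Then $W_0$ is a basis on $T_0$. Its columns have levels greater than $b$ and are still in $W$. For a level-$b$ cell $Q$, the columns of $W_0$ inside $Q$ form a basis on $T_0\cap Q$. So $W$ contains at most $|(T\setminus T_0)\cap Q|\le B$ columns of $Q$, which gives sparsity.

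Suppose $\mu\in\mathbb R^{T\cap Q}$ is orthogonal to $W_0$ and to all columns of $Q$. With $\kappa$ defined by $(T_0,W_0)$, the first condition gives
$$\mu_{j'}=-\sum_{j\in(T\setminus T_0)\cap Q}\mu_j\kappa_{jj'}\qquad(j'\in T_0\cap Q).$$
By Lemma 4, $\mu$ has at most $M_0$ nonzero entries. The second condition then forces $\mu=0$. Hence the sweep ends with a basis.

Now consider a Draw in such a state, and write $\omega=v-Iv$. Lemma 4 gives $|Iv|\le3C_0\Delta$ everywhere. So $\omega(i)\ge m/2$, and $|\omega(j)|=O(\Delta)$ for $j\ne i$.

The list $W$ has at most $tr^b$ columns of level $b$, so its supports cover at most an $L/r$ fraction of $[N]$. Elsewhere $\omega=v\ge\Delta$. Thus a draw is a non-target index in a given level-$b$ cell with probability $O(1/(tr^{b+1}))$. An epoch has $tr^b$ draws, so a union bound over cells and epochs bounds the probability of an overflow by $Lk^2\,O(1/r)^{B+1}=o(1)$.

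Finally, by (4), the odds in favour of $i$ in each draw are $\Omega((m/\Delta)^p/N)$, which is at least $\sqrt r/(tR)$. The probability of missing $i$ in all $tR$ draws without an overflow is at most
$$\big(1+\sqrt r/(tR)\big)^{-tR}\le 1/(1+\sqrt r).\qquad\square$$

### 4.2 Encoding the program as points

Put $\beta=2^{-g}$ and $\eta=\beta^{10}$. Note that $\beta k^{O(1)}=o(1)$.

We give each coordinate $s$ a variable $\xi_s$ and an integer *stage* $h(s)\ge0$. A linear form $y=\sum y_s\xi_s$ stands for the point $(\eta^{h(s)}y_s)_s$. All our forms satisfy $\sum|y_s|\le\beta^{-6}$, and at most $k$ variables precede the last stage. A *solution* is a vector $\xi$ on which all drawn forms vanish.

Let $h$ be a stage before the last, and let $J$ be a set of its variables. The drawn set $S$ is *regular with free set $J$* if:

- **(a)** For each $s\in J$ there is a solution $\xi^s$, with $\|\xi^s\|_\infty\le\beta^{-2}$, that is 1 at $s$ and 0 at all other variables of stage at least $h$.
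- **(b)** Every solution vanishing on $J$ satisfies $\|\xi\|_\infty\le\beta^{-2}\|\xi_{>h}\|_\infty$, where $\xi_{>h}$ denotes the later stages.

The *weight* of a form is then $w(y)=(\sum_{s\in J}y(\xi^s)^2)^{1/2}$.

**Lemma 6.** *If $S$ is regular, then $|\eta^{-h}d(y,S)-w(y)|\le\beta^2$ for each of our forms $y$.*

*Proof.* By duality, $\eta^{-h}d(y,S)$ is the maximum of $y(\xi)$ over solutions with
$$\sum_s\eta^{2(h-h(s))}\xi_s^2\le1.$$
Such a solution has $\|\xi_J\|_2\le1$ and $\|\xi_{>h}\|_\infty\le\eta$. Applying (b) to $\xi-\sum_{s\in J}\xi_s\xi^s$ gives $y(\xi)\le w(y)+\beta^{-8}\eta$.

Conversely, some combination of the $\xi^s$ with a unit coefficient vector has value $w(y)\le k\beta^{-8}$. For it, the displayed sum is at most $1+\eta^2k^2\beta^{-4}$. Rescaling loses at most $k^3\beta^8\le\beta^2$. $\square$

**The prefix.** Let $\varphi(j)$ list the entries of $\sigma_j$, the constant 1, and the values at $j$ of all cell columns. Its dimension is $d_0\le2k/g$. Every column $f$, including $v$, equals $\langle\hat f,\varphi(\cdot)\rangle$ for a vector $\hat f$ with entries bounded by $2\Delta$.

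Stage 0 consists of variables $u\in\mathbb R^{d_0}$. The last stage consists of variables $\theta\in\mathbb R^{d-k}$ and any unused coordinates. The stream begins with the forms
$$x_j=\langle\varphi(j),u\rangle+2^{-\lceil\log d\rceil}\langle\tau_j,\theta\rangle,\qquad j\in[N],$$
where the *tags* $\tau_j\in\{0,1\}^{d-k}$ are arbitrary.

**The suffix.** A *switch* for a variable $\psi$ is the following gadget.

- If $t\ge2$, it has new variables $\chi_1,\dots,\chi_g$, and the forms $\chi_a$ and $\chi_a+\beta\psi$ for each $a$.
- If $t=1$, it has new variables $\chi_1,\dots,\chi_q$, where $q=6g^2$. With $\lambda_a=\beta2^{\lfloor a/g\rfloor}$, its forms are
$$y_0=\lambda_0(\psi+\chi_1+\dots+\chi_q),\qquad y_a=\lambda_a\chi_a\quad(1\le a\le q).$$

We translate the instructions as follows. Each *main variable* $\psi$ carries a column $f_\psi$.

| Instruction | Gadget, in order |
|---|---|
| Draw | A main variable $\psi$ with column $v$; a switch for $\psi$. |
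| Offer$(f)$ | A main variable $\zeta$ (the *probe*) with column $\beta f$; a switch for $\zeta$; a main variable $\psi$ with column $f$; the form $z=\zeta+\beta\psi$. |
| Delete | A switch for the variable $\psi$ of that offer. |

Variables receive consecutive stages in this order. Instructions executed in lockstep by different groups share their stages.

The suffix consists of the gadget forms and $d_0$ *setup forms*. These are the coordinates of $\beta^{-1}(u-\sum_\psi\psi\hat f_\psi)$, where the sum is over all main variables. Once all setup forms are drawn, every solution satisfies
$$x_j=\sum_\psi f_\psi(j)\,\psi+2^{-\lceil\log d\rceil}\langle\tau_j,\theta\rangle.\tag{5}$$

For $L\ge1$, the gadgets have $O(Rr^2g^3)=o(l)$ stages, each with at most $t$ variables. For $L=0$ they have $O(g^2)$ variables. So at most $k$ variables precede the last stage, and there are $k^{O(1)}$ points. The prefix does not depend on $i$, and the suffix does not depend on the tags.

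**Lemma 7.** *For every target and all tags, adaptive sampling draws $x_i$ in an active round with probability $1-o(1)$.*

*Proof.* We couple adaptive sampling with the program until $i$ is drawn or an assertion of Lemma 5 fails. For each round we exhibit the free set and the solutions in (a). Condition (b) is checked at the end.

Some weight will always be at least $\beta$. By Lemma 6, each draw is then within total variation distance $\beta k^{O(1)}$ of a draw proportional to $w(y)^p$. We may likewise ignore *negligible* forms, whose weight is at most $\beta k^{O(1)}$ times the largest. These errors sum to $o(1)$.

*Setup.* The free variables are the coordinates of $u$ whose setup forms are undrawn, and the solutions are coordinate vectors. Those forms have weight $\beta^{-1}$, and all others are negligible. With probability $1-o(1)$, all setup forms are drawn within $\lceil2(d_0/t)\ln k\rceil\le l/2$ rounds.

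*Switches for $t\ge2$.* At the stage of $\chi_a$, its copy in a group is free until one of its two forms is drawn. The solutions are coordinate vectors. The two forms of each free variable have weight 1, and all others have weight 0.

There are at most $t$ free variables, so each survives a round with probability at most $1/e$. The stage therefore ends within $g$ rounds, except with probability $te^{-g}$. In its first round, both forms of a given pair are drawn with probability at least
$$\big(1-(1-\tfrac1{2t})^{\lfloor t/2\rfloor}\big)^2>\tfrac1{50}.$$
Except with probability $e^{-\Omega(g)}$, this happens for some $a$. The finished switch then forces $\psi=0$ and all $\chi_a=0$.

*Switches for $t=1$.* Before the stage of $\chi_a$, exactly one form $y_c$ among $y_0,\dots,y_{a-1}$ is undrawn. Call it the *hole*. The free variable is $\chi_a$. Its solution has $\chi_a=1$, has $\chi_c=-1$ if $c>0$, and is zero elsewhere.

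The only nonzero weights are $w(y_c)=\lambda_c$ and $w(y_a)=\lambda_a$. If $a-c\le g$, then $\lambda_a\le2\lambda_c$, so the hole moves to $a$ with probability at least $1/(1+2^p)$. Except with probability $qe^{-\Omega(g)}$, the hole never stays in place for $g$ stages. It then ends at some $c>q-g$, where $\lambda_c\ge\beta^{-4}$.

On solutions, the final hole equals $-\lambda_c\psi$. The switch thus leaves a very heavy form which, once drawn, forces $\psi=0$. Before the switch ran, its forms involved $\psi$ only through $\beta\psi$.

*Invariant.* Between instructions, the drawn prefix forms are those indexed by $T$. Each main variable of a finished instruction is of one of three kinds:

- it represents a member of $W$;
- it is forced to zero;
- it is a *ghost*, meaning that its switch has run but it is not yet forced to zero.

Drawn gadget forms impose no other conditions on main variables. For $t\ge2$ there are no ghosts. For $t=1$, the list $W$ together with the ghosts is a basis on $T$.

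In particular, no ghosts remain after a sweep, because $W$ is then itself a basis. The ghosts are therefore either $v$ alone or columns of the level just deleted. It follows that $W$ together with the ghosts is sparse.

Outside the current instruction, each undrawn gadget form takes the value $0$ or $\beta\psi'$, for a main variable $\psi'$, on the solutions below. The only exceptions are the holes of ghosts. We now check each instruction.

*Delete.* The switch forces the variable to zero or makes it a ghost. A variable already forced to zero stays so.

*Draw.* There are no ghosts. The new variable $\psi$ is free. Set $\psi=1$, and give the variables of $W$ the coefficients of $-Iv$. By (5), $w(x_j)=|v(j)-Iv(j)|$, and all other forms are negligible. One round therefore executes Draw. Afterwards $W$ and $v$ together are independent on the new $T$. The switch forces $\psi$ to zero if $t\ge2$, and makes it a ghost if $t=1$.

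*Offer for $t\ge2$.* Suppose that $f|_T=\sum_{\psi'\in W}c_{\psi'}f_{\psi'}|_T$ in a group. Then its probe is free until $z$ is drawn, with solution $\zeta=1$, $\psi'=-\beta c_{\psi'}$. The coefficients are bounded, by Lemma 4 applied to an invertible square submatrix. The forms $z$ of free probes have weight 1, and everything else is negligible. As above, they are all drawn within $g$ rounds. If instead $f$ is independent of $W$ on $T$, the probe is not free and $z$ is not drawn.

The switch now forces $\zeta=0$. In the dependent case, $z$ then forces $\psi=0$. In the independent case, $\psi$ joins $W$. In neither case is $\psi$ free, so its stage takes no round.

*Offer for $t=1$.* Expand $f|_T=\sum c_{\psi'}f_{\psi'}|_T$ over $W$ and the ghosts. By Lemma 4, the nonzero $|c_{\psi'}|$ lie between $k^{-O(1)}$ and $k^{O(1)}$. The probe is free, with solution $\zeta=1$, $\psi'=-\beta c_{\psi'}$. The form $z$ has weight 1. There are two cases.

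- *All ghost coefficients vanish*, so the offer should fail. Then $z$ is drawn and the switch runs. Next $\psi$ is free, with solution
$$\psi=1,\qquad\zeta=-\beta,\qquad\psi'=-(1-\beta^2)c_{\psi'}.$$
The hole of $\zeta$ has weight at least $\beta^{-3}$, and all other weights are at most $k^{O(1)}$. The hole is drawn, forcing $\zeta=\psi=0$.

- *Some ghost coefficient is nonzero*, so the offer should succeed. The holes of such ghosts have weight at least $\beta^{-3}k^{-O(1)}$. One of them is drawn, and $\zeta$ replaces that ghost in the basis. After the switch, $\psi$ is free, with solution $\psi=1$, $\zeta=-1/\beta$ and all other main variables zero. The hole of $\zeta$ has weight at least $\beta^{-5}$, and all other weights are at most $\beta^{-1}$. The hole is drawn, forcing $\zeta=0$, and $\psi$ joins $W$.

The invariant is preserved in every case. The gadget failure probabilities sum to $k^{O(1)}e^{-\Omega(g)}=o(1)$.

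*Condition (b).* Take a solution that vanishes on the free set and whose later variables are bounded by 1. In every state above, each main variable of the current or an earlier stage is of one of three types:

- it is zero;
- it is a probe equal to $-\beta$ times a later variable;
- it belongs to a set whose columns, after dividing probe columns by $\beta$, form a sparse list independent on $T$.

For the last type, choose an invertible square submatrix of the equations $x_j=0$, $j\in T$, in (5). Lemma 4, applied to sign vectors, bounds these variables by $k^{O(1)}/\beta$.

A switch variable up to the current stage is zero, or $-\beta\psi$, or minus the sum of $\psi$ and later switch variables. Each coordinate of $u$ is free, and hence zero, or is given by its setup form. So all variables are bounded by $k^{O(1)}/\beta\le\beta^{-2}$.

*Rounds and cutoff.* If $L=0$, the draw takes place in one round, at stage 1. If $L\ge1$, the program uses $O(Rr^2g^3)$ stages and at most that many rounds. In both cases it fits in the remaining $l/2$ rounds.

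At stage $h$ the error is at least $(\eta^h\beta/2)^p$, while the initial error is at most $\eta^{-p}$. Their ratio is at least $2^{-10gp(h+2)}$. For $L=0$ this exceeds $2^{-\log^3k}$. For $L\ge1$ it exceeds $2^{-Rr^3}\ge2^{-l_\epsilon}$. Both quantities are at least $\epsilon$, so all these rounds are active. $\square$

### 4.3 The memory bound

**Theorem 8.** *Fix $p\ge1$ and $\gamma\in(0,1]$. Let $t\ge1$ and $l\ge2$, with $k=tl$ sufficiently large. Let $d\ge2k$ and $0\le\epsilon\le2^{-\log^3k}$. Every $(\epsilon,1/2)$-simulator for streams of $k^{O(1)}$ points in $\mathbb R^d$ needs at least*
$$d\cdot t\,l_\epsilon\,k^{p/2-\gamma}$$
*bits of memory. If it has unlimited side memory but may output only points kept in a buffer, the buffer must hold at least $t\,l_\epsilon k^{p/2-\gamma}$ points.*

*Proof.* Choose the tags independently and uniformly, and let $Z$ be the memory after the prefix. For any $i$, continue from $Z$ with the suffix for $i$. By Lemma 7, with probability at least $1/3$, the first output point whose stage-0 coordinates are $\varphi(i)$ is $x_i$. This point reveals $\tau_i$.

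By Fano's inequality, conditional on the algorithm's random bits, $Z$ carries at least $(d-k)/3-1$ bits of information about each tag. The tags are independent, so $Z$ needs at least $N((d-k)/3-1)\ge Nd/7$ bits.

In the buffer model, each $x_i$ must be present after the prefix with probability at least $1/3$. The expected buffer size is then at least $N/3$. Both claims follow from (4). $\square$

The leverage score of $x\in\mathcal X$ is $\sup_u\langle x,u\rangle^2/\sum_{z\in\mathcal X}\langle z,u\rangle^2$. For $p=2$ it bounds $p_S(x)$, so $k$ draws include $x$ with probability at most $k$ times its score. This union bound is essentially tight.

**Corollary 9.** *For every $\gamma\in(0,1]$ and large $k$, some set in $\mathbb R^k$ has a point of leverage score at most $k^{-1+\gamma}$ that $k$ steps of randomly pivoted Cholesky select with probability $1-o(1)$.*

*Proof.* Take $p=2$, $t=1$, $\epsilon=0$ and zero tags. The points lie in $k$ dimensions, and $N\ge k^{2-\gamma}$. The leverage scores of the prefix sum to at most $k$, so some $x_i$ has score at most $k/N$. Appending its suffix cannot increase that score. Now apply Lemma 7. $\square$

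## 5 Conclusion and open questions

The cutoff in the simulation of Deshpande and Pratap can be removed. For $p\ge2$ or $t=k^{o(1)}$, doing so costs $k^{1+p/2\pm o(1)}$ points, up to logarithmic factors. The hard inputs use many scales, and for $p\ge2$ Theorem 3 shows that this is necessary.

Two gaps remain. For $p<2$, our bounds do not determine the joint dependence on $t$, $l$ and $\epsilon$. For every $p$, it is open whether the $k^{o(1)}$ loss in the lower bound can be made polylogarithmic.
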